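\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Instance-Optimal Convergence Constant of\\ Rate-Constrained Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantization followed by entropy coding reduces the uplink traffic of federated learning (FL). For strongly convex losses, its cost appears in the constant of the $\mathcal O(1/T)$ optimality gap. Hamidi and Bereyhi bounded this constant for their scheme, RC-FED, under Gaussian and high-rate approximations. We determine the best possible constant for each individual problem, in every dimension, at every positive rate and for any number of local iterations. The gradient noise need only have finite variance. The constant is the unquantized one plus the least rate-constrained distortion of a \emph{balanced} quantizer, whose error has zero mean given any single mini-batch. One family of schemes approaches it without knowing the noise law or the Hessian. No interactive scheme with stateless clients beats it in the local minimax sense. We evaluate the constant, show that it can be out of reach of all unbiased compressors, and show that variable-length coding can be necessary for $\mathcal O(1/T)$ convergence.
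\end{abstract}

\noindent\textbf{Index Terms---}Federated learning, quantization, source coding, local minimax optimality.

\section{Introduction}
In federated learning (FL), clients fit a common model by exchanging messages with a parameter server (PS) over a sequence of rounds \cite{mcmahan}. The uplink is usually the bottleneck, so the clients quantize their gradients and encode the result with a variable-length code.

For strongly convex losses, the optimality gap after $T$ rounds is of order $1/T$ with or without quantization. The price of a limited bit rate therefore lies in the constant in front of $1/T$. This paper determines that constant and identifies the quantizer design problem behind it.

\subsection{Related Work}
Without quantization, averaged stochastic gradient descent (SGD) attains a constant determined by the Hessian and the noise covariance \cite{pj}. This constant is locally minimax optimal \cite{dr}. Unbiased quantizers, such as QSGD \cite{qsgd} and EDEN \cite{eden}, add to the noise. The study in \cite{pd} computes how a \emph{given} unbiased compressor changes the constant in least-squares regression. Error feedback removes the change to first order, but needs clients that keep a state between rounds \cite{sk}.

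On the converse side, \cite{ratq,kim} bound the worst-case error of optimization with quantized gradients. The recent strongly convex result in \cite{kim} is tight up to a factor $\log d$, with different oracles in its upper and lower bounds. Fisher information bounds for interactive parametric estimation are developed in \cite{bho,bo}. Exact constants are known for a location parameter under one-bit messages \cite{kd}, and for parametric models under local privacy \cite{steinberger}. In FL the noise law is unknown and has no parametric form.

Our starting point is RC-FED \cite{rcfed}, whose quantizer minimizes the mean squared error subject to a bound $R$ on the average codeword length per entry. For $K$ clients with $n$ local iterations and $L$-smooth, $\rho$-strongly convex losses, Theorem~1 of \cite{rcfed} states that the gap satisfies
\begin{align}\label{eq:source}
\Delta_t&\le \frac{L}{2(t+\gamma)}\max\Big\{\frac{4C}{\rho^2},(\gamma+1)\E\|\theta_0-\theta^\star\|^2\Big\},\\
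C&=\frac{\pi\mathrm e}{6K}\sum_k\sigma_{k,t}^2\,2^{-2R}+6L\Gamma+\frac{8(n-1)}{K}\sum_k\zeta_k^2 .\nonumber
\end{align}
Here $\gamma$ is a step-size offset, $\sigma_{k,t}^2$ is the variance of the gradient entries, $\Gamma$ measures heterogeneity, and $\zeta_k$ bounds the gradients. The derivation assumes Gaussian gradients and a high rate. It also treats the quantization error as centered noise, which a centroid quantizer does not guarantee. We use none of these approximations, and our guarantee is for a different scheme.

\subsection{Contributions}
The contributions are the following. ($i$) We replace \eqref{eq:source} by an exact constant for each problem. It depends only on the Hessian and the noise laws at the optimum, and contains no heterogeneity or drift term. ($ii$) We give a scheme that approaches this constant on all problems, and a matching converse for all interactive schemes with stateless clients. To our knowledge, this is the first instance-optimality theorem for stochastic optimization at a fixed bit rate. ($iii$) We evaluate the constant in terms of mutual information, and show that the design problem of RC-FED emerges in the limit of many local iterations. ($iv$) We show that messages of bounded length can fail to give $\mathcal O(1/T)$ convergence where variable-length messages succeed at every rate.

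\paragraph{Notation}
We write $[K]=\{1,\dots,K\}$ and $\|x\|_A^2=x^{\sf T}Ax$. For a random vector $Y$, $\|Y\|_2=(\E\|Y\|^2)^{1/2}$. The length of a binary string $M$ is $|M|$, the quadratic Wasserstein distance is $W_2$, and information is measured in bits.

\section{Preliminaries}
The task is to minimize
\begin{equation}
f(\theta)=\frac1K\sum_{k\in[K]}f_k(\theta),\qquad f_k(\theta)=\E_{\xi\sim P_k}\,\ell_k(\theta;\xi),\qquad\theta\in\R^d .
\end{equation}
The mini-batch $\xi$ lies in a standard Borel space. The loss $\ell_k$ is integrable, and is continuously differentiable in $\theta$ with gradient $g_k(\theta;\xi)$. The minimizer of $f$ is $\theta^\star$.

\paragraph{Source-encoded Quantization}
A \emph{quantizer} has a shared random seed $U$, independent of its input. Given $U$, it maps the input to a word $M$ of a prefix-free code, and the decoder outputs $\psi=\psi(M,U)\in\R^d$. The code may consist of the empty word alone.

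We use one elementary quantizer $\Q_{b,\tau}$ repeatedly, where $b,\tau>0$. The seed activates it with probability $p=\min\{1,b/(4d)\}$; otherwise it sends nothing and outputs $0$. When active, it rounds each entry of $y/\tau$ without bias to an adjacent integer $j$, sends $j$ in signed unary with $|j|+2$ bits, and outputs $\tau j/p$. With $c_b=d/p$, this gives
\begin{equation}\label{eq:basic}
\E\,\Q_{b,\tau}(y)=y,\qquad \E\|\Q_{b,\tau}(y)\|^2\le c_b(\|y\|^2+\tau^2),\qquad \E|M|\le\frac b2\Big(1+\frac{\|y\|}{\tau}\Big).
\end{equation}

\paragraph{Rate-constrained Schemes}
In each of $T$ rounds, the PS sends each client an arbitrary function of the past messages and the random seeds. This includes the prefix-free code to be used. Client $k$ draws $n$ fresh independent mini-batches from $P_k$, performs any computation on them, such as $n$ local SGD iterations, and returns a codeword. As in RC-FED, the clients are \emph{stateless}: they keep nothing from earlier rounds. Finally, the PS outputs $\hat\theta$, with gap $\Delta_T=\E f(\hat\theta)-f(\theta^\star)$.

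We fix a rate $R>0$ and put $r=dR$. A scheme \emph{meets the budget} on a problem if each client sends at most $rT$ bits in expectation.

\paragraph{Balanced Quantization}
Let $X_1,\dots,X_n$ be independent copies of a centered random vector $X$, and let $\bar X$ be their average. We call a quantizer with input $(X_1,\dots,X_n)$ \emph{balanced} if
\begin{equation}\label{eq:bal}
\E[\psi-\bar X\mid X_i]=0\qquad\text{for every }i\in[n].
\end{equation}
For $n=1$ this is unbiasedness. For $n\ge2$ it is a weaker requirement. It can be expressed through the kernel of the H\'ajek projection \cite[Ch.~11]{vdv},
\begin{equation}\label{eq:proj}
\Pi\psi(x)=\sum_{i\in[n]}\E[\psi\mid X_i=x].
\end{equation}
A balanced quantizer has $\Pi\psi=\id$. Conversely, if $\Pi\psi=\id$, then permuting the inputs at random makes the quantizer balanced.

\section{Balanced Rate-Constrained FL}
The scheme has four components: ($i$) a warm start, ($ii$) calibration, ($iii$) quantizer design, and ($iv$) gradient transmission and accumulation. It follows the pattern of one-step estimators \cite[Chs.~5, 25]{vdv} and of the two-stage procedures in \cite{kd,steinberger}. Its inputs are a point $\theta_0$, a tolerance $\varepsilon\in(0,1/2)$, and the crude bounds $\rho,L,\zeta$ of Section~\ref{sec:conv}.

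\subsection{Warm Start}\label{sec:warm}
Put $\tau_0=\zeta(1+2L/\rho)$ and $t_0=2c_r\tau_0^2/\zeta^2$. The PS makes five independent SGD runs from $\theta_0$. Each has $\lfloor\varepsilon T/5\rfloor$ rounds and step sizes $1/(\rho(t+t_0))$, $t\ge0$. In each round, the PS averages one stochastic gradient per client, sent with $\Q_{r,\tau_0}$.

Among the five end points, it selects the center $\theta^\circ$ of a smallest ball that is centered at one of them and contains three of them. This is the usual robust selection rule \cite{hs}.

\subsection{Calibration}\label{sec:cal}
Let $T_0=\lceil T^{3/4}\rceil$. The PS estimates $\nabla f$ at $\theta^\circ$ and at the $d$ points obtained by adding $T^{-1/4}$ to one coordinate. For each point it averages $T_0$ rounds of gradients sent with $\Q_{r,\tau_0}$. It symmetrizes the matrix of difference quotients and clips its eigenvalues to $[\rho,L]$. The result is $\hat H$.

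Let $m=\lceil\ln T\rceil$ and $\cY=m^{-1}\mathbb Z^d\cap[-m,m]^d$. Let $\lfloor y\rceil$ be a nearest point of $\cY$ to $y$. For $T_0$ further rounds, client $k$ sends one sample of $\lfloor g_k(\theta^\circ;\xi)\rceil$ with a fixed-length code. The PS records their empirical law $\hat p_k$ and its mean $\hat\mu_k$.

\subsection{Quantizer Design with Constrained Rate}\label{sec:design}
For each $k$, the PS considers quantizers on $\cY^n$ for which $\|\psi\|\le m$ and $|M|\le m$ always hold. Among these it solves, to within $1/T$,
\begin{equation}\label{eq:design}
\begin{aligned}
&\text{minimize}&&\E\|\psi\|^2_{\hat H^{-1}}\\
&\text{subject to}&&\E|M|\le(1-2\varepsilon)r,\quad \E\psi=0,\quad \|\Pi\psi(\hat Y)-(\hat Y-\hat\mu_k)\|_2\le\tau/2,
\end{aligned}
\end{equation}
where $\tau=\varepsilon/\sqrt{2c_{\varepsilon r}}$. Here $\hat Y$ and the $n$ independent inputs have law $\hat p_k$. The function $\Pi\psi$ is defined on all of $\cY$ by fixing one input in \eqref{eq:proj} and averaging over the others. If \eqref{eq:design} is infeasible, the PS takes the silent quantizer $\psi=0$. It sends the chosen quantizer $\psi_k$ and the function $z_k=\Pi\psi_k$, together with $\hat\mu_k$, to client $k$.

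\subsection{Gradient Transmission and Accumulation}\label{sec:main}
In each of the remaining $T_1=(1-\varepsilon-o(1))T$ rounds, client $k$ computes $Y_i=g_k(\theta^\circ;\xi_i)$ for $i\in[n]$. It sends two codewords, from which the PS forms
\begin{equation}\label{eq:est}
\hat g_k=\hat\mu_k+\psi_k(\lfloor Y_1\rceil,\dots,\lfloor Y_n\rceil)+\Q_{\varepsilon r,\tau}(w),\qquad
w=\frac1n\sum_{i\in[n]}\big(Y_i-\hat\mu_k-z_k(\lfloor Y_i\rceil)\big).
\end{equation}
All seeds are fresh. The second codeword is cheap, and it makes the bias of $\hat g_k$ quadratic in the error of $\hat p_k$. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[t]
\caption{Balanced rate-constrained FL}\label{alg}
\textbf{Input:} $T$, $r$, $\varepsilon$, $\theta_0$, and bounds $\rho,L,\zeta$\\
Compute $\theta^\circ$ as in Section~\ref{sec:warm}\\
Compute $\hat H$ and $\hat p_1,\dots,\hat p_K$ as in Section~\ref{sec:cal}\\
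Design $\psi_1,\dots,\psi_K$ by \eqref{eq:design}\\
\For{each remaining round and each client $k$}{Obtain $\hat g_k$ by \eqref{eq:est}}
Average all these vectors into $\bar g$, and put $\tilde\theta=\theta^\circ-\hat H^{-1}\bar g$\\
\textbf{Output:} the $\|\cdot\|_{\hat H}$-projection $\hat\theta$ of $\tilde\theta$ onto $\{\theta:\|\theta-\theta^\circ\|_{\hat H}\le T^{-1/4}\}$
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
We make three assumptions, with positive constants $\rho,L,\zeta$.
\begin{itemize}
\item[(A-I)] For all $k,\theta,\theta'$, we have $\|g_k(\theta_0;\xi)\|_2\le\zeta$ and $\|g_k(\theta;\xi)-g_k(\theta';\xi)\|_2\le L\|\theta-\theta'\|$.
\item[(A-II)] The global loss $f$ is $\rho$-strongly convex.
\item[(A-III)] The global loss $f$ is twice continuously differentiable near $\theta^\star$.
\end{itemize}
The mean-square form of smoothness and (A-III) are not assumed in \cite{rcfed}. On the other hand, we do not need bounded or Gaussian gradients, or convex local losses.

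Put $H=\nabla^2f(\theta^\star)$ and $A=H^{-1}$. The noise of client $k$ is $X^{(k)}=g_k(\theta^\star;\xi)-\nabla f_k(\theta^\star)$, with covariance $\Sigma_k$. For quantizers of $n$ copies of $X^{(k)}$, define the \emph{balanced distortion-rate function}
\begin{equation}\label{eq:D}
D_k(r)=\inf\big\{\E\|\psi-\bar X\|_A^2:\ \psi\text{ is balanced and }\E|M|\le r\big\}.
\end{equation}

A converse must exclude the scheme that happens to output $\theta^\star$ without communicating. Following the local approach of \cite{dr}, let $\cB_\delta$ be the set of problems obtained by replacing each $P_k$ by a law $P_k'$ with $|\mathrm dP_k'/\mathrm dP_k-1|\le\delta$. This changes $\nabla f$ by a $\delta L$-Lipschitz map. After halving $\rho$ and doubling $L$ and $\zeta$, (A-I) and (A-II) therefore hold throughout $\cB_{\delta_0}$ for some $\delta_0>0$. We use these relaxed constants from now on, including in Algorithm~\ref{alg}.

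\begin{theorem}\label{th:main}
Let (A-I) to (A-III) hold. Fix any $d,K,n\ge1$ and $r>0$, and put
\begin{equation}\label{eq:C}
C^\star=\frac1{2K^2}\sum_{k\in[K]}\Big(\frac{\tr(H^{-1}\Sigma_k)}{n}+D_k(r)\Big).
\end{equation}
Then $C^\star$ is finite, and the following hold.
\begin{itemize}
\item[(a)] For each $\varepsilon$, Algorithm~\ref{alg} meets the budget on $\cB_\delta$ for all small $\delta$ and large $T$, and
\[
\lim_{\delta\to0}\limsup_{T\to\infty}\ \sup_{\cB_\delta}\,T\Delta_T\le C_\varepsilon,\qquad\text{where }\lim_{\varepsilon\to0}C_\varepsilon=C^\star .
\]
\item[(b)] For each $\delta\in(0,\delta_0]$, every sequence of schemes that meets the budget on $\cB_\delta$ satisfies
\[
\liminf_{T\to\infty}\ \sup_{\cB_\delta}\,T\Delta_T\ge C^\star .
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Section~\ref{sec:p1}.
\end{proof}

Thus the design criterion of \cite{rcfed} becomes exactly optimal after three changes: quantize the whole noise vector, weight the error by $H^{-1}$, and impose \eqref{eq:bal}. For $n=1$, no biased or adaptive method improves on the best unbiased compressor. For any $n$, moving the model during the local iterations brings no first-order gain.

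We next evaluate $D_k$, dropping the index $k$. Let $D^{\rm I}(r)$ be the infimum in \eqref{eq:D} over all random vectors $\psi$ that satisfy \eqref{eq:bal} and $I(X_1,\dots,X_n;\psi)\le r$. This is a convex program. Let $\lambda_j$ be the positive eigenvalues of $H^{-1}\Sigma$, and put
\[
G(r)=\inf\Big\{\sum_j\frac{\lambda_j}{2^{2r_j}-1}:\ r_j>0,\ \sum_jr_j\le r\Big\},\qquad r'=r-\log_2(r+1)-5 .
\]
The function $G$ is the Gaussian distortion-rate function for errors uncorrelated with the source \cite{dog}. Let $N=2^{2h(\bar X)/d}/(2\pi\mathrm e)$ be the entropy power of $\bar X$, with $N=0$ if $\bar X$ has no density.

Finally, let $q(r)$ be the infimum of $\E\|\psi-Z\|^2/d$ over all quantizers of $Z\sim\mathcal N(0,I_d)$ with $\E|M|\le r$. For $d=1$ this is the design problem of RC-FED, with time sharing and any number of levels.

\begin{theorem}\label{th:eval}
For every noise law with finite variance, the following hold.
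\begin{itemize}
\item[(a)] $D^{\rm I}(r)\le D(r)$, and $D(r)\le D^{\rm I}(r')$ if $r'>0$. If $H$ is a multiple of the identity and $X$ has i.i.d.\ entries, then $D^{\rm I}(dR)/d$ equals the one-dimensional function $D^{\rm I}$ at rate $R$.
\item[(b)] We have
\[
\frac{dN}{(\det H)^{1/d}}\,2^{-2R}\le D^{\rm I}(r)\le\frac{G(r)}n .
\]
The right inequality is an equality for Gaussian noise. If $N>0$, the ratio of the two sides of the left inequality tends to $1$ as $r\to\infty$.
\item[(c)] If $H^{-1}\Sigma$ is a multiple of the identity, in particular if $d=1$, then
\[
\lim_{n\to\infty}nD(r)=\tr(H^{-1}\Sigma)\,\frac{q(r)}{1-q(r)} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Section~\ref{sec:p2}.
\end{proof}

To compare with \eqref{eq:source}, suppose that $\tr\Sigma_k\le\sigma^2$ and $r'>0$. Equal rates $r_j$ give
\[
C^\star\le\frac{\sigma^2}{2\rho Kn}\cdot\frac1{1-2^{-2r'/d}},\qquad \frac{r'}d=R-\frac{\log_2(dR+1)+5}{d}.
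\]
This bound has no factor $L/\rho$, no term in $\Gamma$ or $\zeta_k$, and decreases as $1/(Kn)$. Part (c) gives a rigorous role to the Gaussian design of \cite{rcfed}: with many local mini-batches, it determines the optimal constant whatever the noise law. The ratio $q/(1-q)$ also arises in \cite{eden}, there from a random rotation in high dimension.

The last result shows that it matters to constrain the \emph{average} codeword length, as \cite{rcfed} does. A related logarithmic penalty for worst-case one-bit mean estimation appears in \cite{ls}.

\begin{theorem}\label{th:fixed}
Let (A-I) to (A-III) hold, and suppose that $\int_0^\infty\Pr(\|X^{(k)}\|>x)^{1/2}\,\mathrm dx=\infty$ for some $k$. Fix $b<\infty$ and $\delta\in(0,\delta_0]$. Then every sequence of schemes whose codewords have at most $b$ bits satisfies $\sup_{\cB_\delta}T\Delta_T\to\infty$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:p3}.
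\end{proof}

Noise with tail of order $(x\ln x)^{-2}$ meets this condition and has finite variance. For such noise, no fixed word length gives $\mathcal O(1/T)$ convergence on $\cB_\delta$, while every positive average rate does.

\section{Numerical Examples}
Both examples are calculations, not simulations.

\paragraph{Balanced vs Unbiased}
Let $d=H=r=1$, $n=3$, and $X=\pm1$ with equal probabilities. Put $S=X_1+X_2+X_3$. The majority vote $\psi=\frac23\operatorname{sign}S$ is balanced, with $\E\psi^2=4/9$ and distortion $1/9$. We show that it is optimal, and that every unbiased compressor has at least $41\%$ more distortion.

Let $\phi$ be odd, with $(\phi(1),\phi(3))$ equal to $(2/3,2)$ or $(3/5,11/5)$. Every deterministic prefix-free encoding of $S$ satisfies $\|\E[\phi(S)\mid M]\|_2^2\le\E|M|$. Indeed, with one cell the left side is zero. With two cells it is largest for a threshold, and is at most $1$. The cells $\{-3\},\{\pm1\},\{3\}$ give at most $1.21$ and need $1.25$ bits. Every other partition needs at least $1.5$ bits, while $\E\phi(S)^2\le1.48$.

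Any quantizer of the inputs is a randomized encoding of $S$. Conditioning on its randomness and using Cauchy--Schwarz, we get $\E\psi^2\ge(\E[\psi\phi(S)])^2$ whenever $\E|M|\le1$. The first $\phi$ gives $\E\psi^2\ge4/9$ for balanced $\psi$, so $C^\star=2/(9K)$. The second gives $\E\psi^2\ge0.49$ for unbiased $\psi$, hence distortion at least $0.49-1/3=1.41/9$.

\paragraph{Decaying Spectrum}
Let $\lambda_j=j^{-4}$ for $j\in[d]$, with any noise law. Taking $r_j$ proportional to $\sqrt{\lambda_j}$ gives
\[
G(r')\le\frac{(\sum_j\sqrt{\lambda_j})^2}{2r'\ln2}\le\frac{1.96}{r'} .
\]
With $r=32$ bits per client and round, $C^\star$ is therefore within $9\%$ of the unquantized constant, whatever the dimension.

\section{Conclusion}
The optimal convergence constant of rate-constrained FL with stateless clients is given, problem by problem, by the balanced distortion-rate function. It can be approached without knowing the noise law or the Hessian. The result is asymptotic in $T$ and treats the downlink as free, and we do not claim that \eqref{eq:design} can be solved efficiently. Finding practical balanced quantizers with short calibration is a natural next step.

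\section{Proof of Theorem 1}\label{sec:p1}
We begin with three observations. First, $\Pi\psi=\id$ implies $\E[\psi\bar X^{\sf T}]=\Sigma_k/n=\E[\bar X\bar X^{\sf T}]$. Hence
\begin{equation}\label{eq:V}
V_k:=\frac{\tr(A\Sigma_k)}n+D_k(r)=\inf\big\{\E\|\psi\|_A^2:\ \Pi\psi=\id,\ \E|M|\le r\big\}.
\end{equation}

Second, a quantizer can be \emph{thinned}: use it with probability $p$ and divide its output by $p$, and otherwise stay silent and output $0$. This preserves $\Pi\psi$, multiplies $\E|M|$ by $p$, and divides $\E\|\psi\|_A^2$ by $p$.

Third, consider problems in $\cB_{\delta_T}$ with $\delta_T\to0$, global losses $f_T$ and minimizers $\theta_T^\star$. Since $\nabla f_T(\theta^\star)=\mathcal O(\delta_T)$, we have $\theta_T^\star-\theta^\star=\mathcal O(\delta_T)$. The map $\nabla f_T-\nabla f$ is $\delta_TL$-Lipschitz. By (A-III), uniformly over these problems and over $\theta,\theta'$ in any balls shrinking to $\theta^\star$,
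\begin{align}
\nabla f_T(\theta)-\nabla f_T(\theta')&=H(\theta-\theta')+o(\|\theta-\theta'\|),\label{eq:lin}\\
f_T(\theta)-f_T(\theta_T^\star)&=\big(\tfrac12+o(1)\big)\|\theta-\theta_T^\star\|_H^2.\label{eq:quad}
\end{align}

Call $s:\R^d\to\R^d$ a \emph{score} for client $k$ if it is bounded and measurable and $\E s(X^{(k)})=0$. For quantizers of $n$ copies of $X^{(k)}$, put
\[
J_k(s)=\sup_{\E|M|\le r}\E\Big\|\E\Big[\sum_{i\in[n]}s(X_i)\,\Big|\,M,U\Big]\Big\|_H^2 .
\]
The proof rests on four lemmas, which are proved in the subsections below. The first is a rate-constrained form of the duality between scores and influence functions \cite[Ch.~25]{vdv}.

\begin{lemma}\label{lem:dual}
$V_k$ is finite and equals the supremum of $2\E\langle s(X^{(k)}),X^{(k)}\rangle-J_k(s)$ over all scores $s$.
\end{lemma}

\begin{lemma}\label{lem:lower}
In the setting of Theorem~\ref{th:main}(b), all scores $s_1,\dots,s_K$ satisfy
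\[
\liminf_{T\to\infty}\ \sup_{\cB_\delta}T\Delta_T\ge\frac1{2K^2}\sum_k\Big(2\E\langle s_k(X^{(k)}),X^{(k)}\rangle-J_k(s_k)\Big).
\]
\end{lemma}

Lemmas~\ref{lem:dual} and~\ref{lem:lower} give the finiteness of $C^\star$ and part (b).

For part (a), it suffices to treat an arbitrary sequence of problems in $\cB_{\delta_T}$ with $\delta_T\to0$, since a failure of either claim would produce such a sequence. Fix one. Let $\cF$ be the history up to the end of calibration, and put
\[
v_k=\Big(\sqrt{V_k/(1-2\varepsilon)+\varepsilon}+\varepsilon/\sqrt\rho\Big)^2,\qquad C_\varepsilon=\frac{\sum_kv_k}{2K^2(1-\varepsilon)} .
\]
Then $C_\varepsilon\to C^\star$ as $\varepsilon\to0$.

\begin{lemma}\label{lem:warm}
The warm start uses at most $\varepsilon rT$ expected bits per client, and $\E\|\theta^\circ-\theta_T^\star\|^4=\mathcal O(T^{-2})$.
\end{lemma}

\begin{lemma}\label{lem:est}
Calibration uses $o(T)$ expected bits. Let $b_k$ be the number of bits sent for \eqref{eq:est}. There is an event $\cG\in\cF$ with $\Pr(\cG^c)\to0$ such that the following hold.
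\begin{itemize}
\item[(i)] On $\cG$, with deterministic bounds on the $o(1)$ terms, $\|\theta^\circ-\theta^\star_T\|\le T^{-1/3}$, $\hat H=H+o(1)$, and
\[
\E\big[\|\hat g_k-\E[\hat g_k|\cF]\|_A^2\,\big|\,\cF\big]\le v_k+o(1),\qquad \E[b_k|\cF]\le(1-\varepsilon)r+o(1).
\]
\item[(ii)] $\E[(\|\hat g_k\|^2+b_k)1_{\cG^c}]\to0$.
\item[(iii)] The bias $\beta=\E[\bar g|\cF]-\nabla f_T(\theta^\circ)$ satisfies $\E\|\beta\|^2=o(1/T)$.
\end{itemize}
\end{lemma}

By these lemmas, each client sends at most $(\varepsilon+(1-\varepsilon)^2+o(1))rT$ expected bits. This meets the budget for large $T$.

Write $\bar g=\nabla f_T(\theta^\circ)+\beta+\nu$. Given $\cF$, the vector $\nu$ is an average of $KT_1$ independent centered terms. We have
\[
\tilde\theta-\theta^\star_T=\big(\theta^\circ-\theta_T^\star-\hat H^{-1}\nabla f_T(\theta^\circ)\big)-\hat H^{-1}\beta-\hat H^{-1}\nu .
\]
On $\cG$, the first term is $o(\|\theta^\circ-\theta_T^\star\|)$ by \eqref{eq:lin}. Lemmas~\ref{lem:warm} and~\ref{lem:est} then give
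\[
\E\big[\|\tilde\theta-\theta_T^\star\|_{\hat H}^21_{\cG}\big]\le\frac{\sum_kv_k+o(1)}{K^2T_1}.
\]
On $\cG$ and for large $T$, the ball in Algorithm~\ref{alg} contains $\theta^\star_T$, so the projection does not increase this distance. The ball also shrinks to $\theta^\star$, so \eqref{eq:quad} applies. Thus $\cG$ contributes at most $(C_\varepsilon+o(1))/T$ to $\Delta_T$.

The projection only shortens the step from $\theta^\circ$. By smoothness, the gap is therefore always $\mathcal O(\|\theta^\circ-\theta_T^\star\|^2+\|\beta\|^2+\|\nu\|^2)$. On $\cG^c$, each of these terms has expectation $o(1/T)$. For the first, use Cauchy--Schwarz and Lemma~\ref{lem:warm}; for the others, use (iii) and (ii). This proves part (a). \qed

\subsection{Proof of Lemma 1}
We drop the index $k$. On the Hilbert space of centered square-integrable maps $z$ of $X$ into $\R^d$, define
\[
v(z)=\inf\{\E\|\psi\|_A^2:\ \Pi\psi=z,\ \E|M|\le r\}.
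\]
The seed can choose between two quantizers, so $v$ is convex. For $z\ne0$, apply $\Q_{r,\tau}$ with $\tau=\|z(X)\|_2$ to $\frac1n\sum_iz(X_i)$. By \eqref{eq:basic}, this quantizer is feasible, and $0\le v(z)\le2c_r\|z(X)\|_2^2/\rho$. A locally bounded convex function is continuous, so the Fenchel--Moreau theorem gives
\[
V=v(\id)=\sup_s\Big(2\E\langle s(X),X\rangle-\sup_z\big(2\E\langle s(X),z(X)\rangle-v(z)\big)\Big),
\]
where $s$ ranges over the same space.

Put $S=\sum_is(X_i)$. Since $\E\langle s(X),\Pi\psi(X)\rangle=\E\langle S,\psi\rangle$, the inner supremum is that of $2\E\langle S,\psi\rangle-\E\|\psi\|_A^2$ over quantizers with $\E\psi=0$ and $\E|M|\le r$. For a given encoder, the best decoder is $\psi=H\,\E[S|M,U]$. The inner supremum is therefore $J(s)$.

Finally, $\sqrt J$ is a seminorm bounded by $\sqrt{nL}\,\|s(X)\|_2$, and bounded centered maps are dense. So the outer supremum may be restricted to scores. \qed

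\subsection{Proof of Lemma 2}
We tilt the data as in \cite{dr}, and use the van Trees argument \cite{gl} with the chain rule for Fisher information, as in \cite{bho}.

Fix $c>0$. For $u\in[-c/\sqrt T,c/\sqrt T]^d$, let
\[
\mathrm dP_{k,u}=\big(1+\langle u,s_k(X^{(k)})\rangle\big)\,\mathrm dP_k .
\]
These problems lie in $\cB_\delta$ for large $T$. Their global gradient at $\theta^\star$ is $Bu$, where $B=\frac1K\sum_k\E[X^{(k)}s_k(X^{(k)})^{\sf T}]$. By \eqref{eq:lin}, their minimizers satisfy $\theta_u=\theta^\star-ABu+o(T^{-1/2})$ uniformly in $u$.

\paragraph{Reduction to Estimation}
Let $\bar\theta$ be the $\|\cdot\|_H$-projection of the output $\hat\theta$ onto the $\|\cdot\|_H$-ball of radius $T^{-1/4}$ about $\theta^\star$. For large $T$ this ball contains every $\theta_u$, so
\[
\|\bar\theta-\theta_u\|_H\le\min\{\|\hat\theta-\theta_u\|_H,\,2T^{-1/4}\}.
\]
The loss increases along rays from $\theta_u$. By \eqref{eq:quad}, the gap of $\hat\theta$ is thus at least $(\frac12-o(1))\|\bar\theta-\theta_u\|^2_H$. With $\eta=H(\theta^\star-\bar\theta)$, we have
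\begin{equation}\label{eq:red}
\|\bar\theta-\theta_u\|_H=\|\eta-Bu\|_A+o(T^{-1/2}).
\end{equation}

\paragraph{Information in the Messages}
Condition on all seeds. Since clients are stateless, the probability $p_u$ of a transcript is a product, over clients and rounds, of factors $\E[\Lambda_u1_{\mathcal C}]$. Here $\mathcal C$ is the set of $n$-tuples of mini-batches that produce the observed codeword given the past, the expectation is under $P_k^{\otimes n}$, and
\[
\Lambda_u=\prod_{i\in[n]}\big(1+\langle u,s_k(X_i)\rangle\big).
\]
In particular, $p_u$ is a polynomial in $u$ whose support does not depend on $u$. The logarithmic gradients of the factors are martingale differences, so their second moments add.

Uniformly in the data, $\Lambda_u=1+o(1)$ and $\nabla_u\Lambda_u=S+o(1)$, where $S=\sum_is_k(X_i)$ is bounded. Given the past, one message therefore contributes
\[
\sum_{\mathcal C}\frac{\|\E[\nabla_u\Lambda_u1_{\mathcal C}]\|_H^2}{\E[\Lambda_u1_{\mathcal C}]}\le\E\|\E[S|M]\|_H^2+o(1),
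\]
with $o(1)$ uniform over encoders. Also, its expected length under $P_k$ is at most $1+o(1)$ times that under $P_{k,u}$.

Now form a single quantizer of fresh copies of $X^{(k)}$. Its seed contains a uniformly random round, the seeds of the scheme, a past generated under $u$, and the randomness needed to draw each $\xi_i$ given $X_i$. It applies the corresponding encoder of client $k$. By the budget, its expected length is at most $(1+o(1))r$. Thinning it to length $r$ changes $\E\|\E[S|M,U]\|_H^2$ by a factor $1-o(1)$, and revealing the extra randomness can only increase this quantity. Hence, uniformly in $u$,
\begin{equation}\label{eq:fisher}
\E_u\|\nabla_u\ln p_u\|_H^2\le T\Big(\sum_kJ_k(s_k)+o(1)\Big).
\end{equation}

\paragraph{Averaging over the Tilt}
Draw $u$ from the density $\omega(u)\propto\prod_j\cos^2(\pi\sqrt Tu_j/(2c))$ on the cube, and put $W=\nabla_u\ln(\omega(u)p_u)$. Integration by parts gives $\E\langle\eta-Bu,W\rangle=\tr B$. Moreover, $\E\|W\|_H^2$ is at most the right side of \eqref{eq:fisher} plus $\pi^2T\tr(H)/c^2$. Apply $\|x\|_A^2\ge2\langle x,y\rangle-\|y\|_H^2$ with $y=W/(KT)$ to get
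\[
T\,\E\|\eta-Bu\|_A^2\ge\frac1{K^2}\Big(2K\tr B-\sum_kJ_k(s_k)-\frac{\pi^2\tr H}{c^2}-o(1)\Big).
\]
Combine this with \eqref{eq:red}, let $T\to\infty$, and then let $c\to\infty$. \qed

\subsection{Proof of Lemma 3}
Let $a_t=\E\|\theta_t-\theta_T^\star\|^2$ in one run. We show by induction that $a_t\le\zeta^2t_0/(\rho^2(t+t_0))$. Strong convexity gives this for $t=0$.

If it holds at $t$, then $\|\theta_t-\theta_0\|_2\le2\zeta/\rho$, and so $\|g_k(\theta_t;\xi)\|_2\le\tau_0$. By \eqref{eq:basic}, each message has expected length at most $r$. The averaged gradient is unbiased, with second moment at most $2c_r\tau_0^2=\zeta^2t_0$. With $j=t+t_0\ge2$,
\[
a_{t+1}\le\Big(1-\frac2j\Big)a_t+\frac{\zeta^2t_0}{\rho^2j^2}\le\frac{\zeta^2t_0}{\rho^2}\cdot\frac{j-1}{j^2}\le\frac{\zeta^2t_0}{\rho^2(j+1)} .
\]
Each end point thus has mean squared error at most $c/T$, for a constant $c$.

Suppose that three end points lie within $x$ of $\theta^\star_T$. The selected ball then has radius at most $2x$ and contains one of them, so $\|\theta^\circ-\theta_T^\star\|\le3x$. By independence and Markov's inequality,
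\[
\Pr(\|\theta^\circ-\theta_T^\star\|>3x)\le10\Big(\frac c{Tx^2}\Big)^3 .
\]
Integrating this tail gives the fourth-moment bound. \qed

\subsection{Proof of Lemma 4}
By Lemma~\ref{lem:warm} and (A-I), the gradients used in calibration have bounded second moments. Calibration therefore costs $\mathcal O(T_0\ln T)$ expected bits, and its $d+1$ gradient estimates have mean squared error $\mathcal O(1/T_0)$.

Let $Y=g_k(\theta^\circ;\xi)$, and let $p_k$ be the law of $\lfloor Y\rceil$ given $\theta^\circ$. The fourth moment of a binomial variable gives
\begin{equation}\label{eq:hist}
\E\|\hat p_k-p_k\|_1^4\le|\cY|^4/T_0^2,\qquad|\cY|=(2m^2+1)^d,
\end{equation}
where $\|\cdot\|_1$ is the sum of absolute values over $\cY$.

Let $\cG$ be the event that $\|\theta^\circ-\theta_T^\star\|$, the errors of the $d+1$ gradient estimates, and all $\|\hat p_k-p_k\|_1$ are at most $T^{-1/3}$. Markov's inequality gives $\Pr(\cG^c)=\mathcal O(T^{-1/12})$. On $\cG$, \eqref{eq:lin} shows that the difference quotients converge to $H$, and hence so does $\hat H$.

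\paragraph{A Feasible Design}
On $\cG$, the conditional law of $Y$ converges in $W_2$ to the law of $g_k(\theta^\star;\xi)$ under $P_k$, by (A-I) and $\delta_T\to0$. The distance to $\cY$ is $1$-Lipschitz, and tends to zero in mean square under the limit law. Hence $\|Y-\lfloor Y\rceil\|_2\to0$ conditionally on $\cF$. Also $W_2^2(\hat p_k,p_k)\le4dm^2T^{-1/3}$. We can therefore couple $\hat Y\sim\hat p_k$ with $X=X^{(k)}$ so that $\|\hat Y-\hat\mu_k-X\|_2=o(1)$.

By \eqref{eq:V} and thinning, there is a quantizer for $X$ with
\[
\Pi\psi=\id,\qquad\E|M|\le(1-2\varepsilon)r,\qquad\E\|\psi\|_A^2\le V_k/(1-2\varepsilon)+\varepsilon .
\]
Cut every codeword longer than $l$ to its first $l$ bits; the code stays prefix-free. Set the output to zero on the cut words and wherever $\|\psi\|>l$, and then subtract its mean. Neither the length nor the second moment increases. As $l\to\infty$, the new output $\psi'$ tends to $\psi$ in mean square. So we can fix $l$, independently of $T$, with $\|\Pi\psi'(X)-X\|_2\le\tau/4$.

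Turn $\psi'$ into a quantizer on $\cY^n$ by drawing each $X_i$ from its conditional law given $\hat Y_i$ under the coupling. Outside the support of $\hat p_k$, draw it arbitrarily. Under $\hat p_k$, the codeword and the output keep their laws, and the projection becomes $y\mapsto\E[\Pi\psi'(X)\mid\hat Y=y]$. By Jensen's inequality, the last norm in \eqref{eq:design} is at most $\tau/4+o(1)$. For large $T$ this quantizer is feasible. Since $\hat H\to H$, the selected quantizer satisfies
\[
\E_{\hat p_k}\|\psi_k\|_A^2\le V_k/(1-2\varepsilon)+\varepsilon+o(1).
\]
The pair $(\hat H,\hat p_k)$ takes countably many values, so the selection is measurable.

\paragraph{Variance and Length}
On $\cG$, replacing $\hat p_k$ by $p_k$ changes the expectations of $\|\psi_k\|_A^2$, $|M|$ and $\|y-\hat\mu_k-z_k(y)\|^2$ by $\mathcal O(m^2T^{-1/3})$. Conditionally on $\cF$, it follows that $\|w\|_2\le\tau/2+o(1)\le\tau$. By \eqref{eq:basic}, the second codeword has expected length at most $\varepsilon r$, and its output has second moment at most $2c_{\varepsilon r}\tau^2=\varepsilon^2$. Minkowski's inequality and $A\preceq I/\rho$ now give (i).

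On every event, $\psi_k$, $z_k$, $\hat\mu_k$ and $|M|$ are $\mathcal O(m)$. Thus
\[
\E[\|\hat g_k\|^2+b_k\mid\cF]=\mathcal O\big(m^2(1+\|\theta^\circ-\theta_T^\star\|^2)\big).
\]
The expectation in (ii) is therefore $\mathcal O(m^2(T^{-1/12}+T^{-1}))$, which tends to zero.

\paragraph{Bias}
By \eqref{eq:est}, the conditional bias of $\hat g_k$ is $\E_{p_k}\psi_k-\E_{p_k}z_k$. Expand $p_k^{\otimes n}=(\hat p_k+(p_k-\hat p_k))^{\otimes n}$ in the first expectation. The term of order zero is $\E_{\hat p_k}\psi_k=0$. The terms of order one sum to
\[
\sum_{y\in\cY}z_k(y)\big(p_k(y)-\hat p_k(y)\big)=\E_{p_k}z_k,
\]
because $\E_{\hat p_k}z_k=n\E_{\hat p_k}\psi_k=0$. Only terms of order at least two remain, so the bias has norm at most $3^nm\|p_k-\hat p_k\|_1^2$. By \eqref{eq:hist}, its second moment is $\mathcal O(m^2|\cY|^4T^{-3/2})=o(1/T)$. This proves (iii). \qed

\section{Proof of Theorem 2}\label{sec:p2}
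Apply $A^{1/2}$ and, in parts (b) and (c), a rotation. We may then assume that $A=I$ and, in those parts, that $\Sigma$ is diagonal with positive entries $\lambda_j$ and possibly some zeros. This multiplies the entropy power by $(\det H)^{-1/d}$. Write $X^n=(X_1,\dots,X_n)$.

\paragraph{Part (a)}
Every quantizer has $I(X^n;\psi)\le I(X^n;M|U)\le\E|M|$, which gives the first inequality.

For the second we use the strong functional representation lemma \cite{sfrl}. It states that if $I_0=I(X^n;\psi)$ is finite, then the pair can be realized with $\psi$ a function of $X^n$ and an independent seed $U$, in such a way that the entropy of $\psi$ given $U$ is at most $I_0+\log_2(I_0+1)+4$. A prefix-free code needs at most one more bit. If $I_0\le r'$, the total is at most $r$.

Suppose now that the entries are i.i.d. The $j$-th entry of a balanced $\psi$ is balanced for the $j$-th entries of the inputs. By independence, $I(X^n;\psi)\ge\sum_jI(X^n[j];\psi[j])$. Convexity of the one-dimensional function gives the lower bound, and product channels give the upper bound.

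\paragraph{Part (b)}
Add independent Gaussian noise of variance $\lambda_j/(n(2^{2r_j}-1))$ to each nonzero entry $\bar X[j]$. The result is balanced, and its mutual information with $X^n$ is at most $\sum_jr_j$. This gives the upper bound.

For Gaussian noise and balanced $\psi$, let $r_j=I(\bar X[j];\psi[j])$, so that $\sum_jr_j\le r$. Let $D_j$ be the distortion of entry $j$. The error is uncorrelated with $\bar X[j]$, so the best linear estimate of $\bar X[j]$ from $\psi[j]$ has mean squared error $(n/\lambda_j+1/D_j)^{-1}$. By the Gaussian distortion-rate function, this is at least $2^{-2r_j}\lambda_j/n$. Hence $D_j\ge\lambda_j/(n(2^{2r_j}-1))$, and the upper bound is an equality.

The left inequality is the Shannon lower bound
\[
I(\bar X;\psi)\ge h(\bar X)-\frac d2\log_2\big(2\pi\mathrm e\,\E\|\psi-\bar X\|^2/d\big).
\]
For its tightness, take $\psi=\bar X+\sqrt tZ$ with an independent standard Gaussian $Z$. The distortion is $dt$, and the information is $h(\bar X+\sqrt tZ)-\frac d2\log_2(2\pi\mathrm et)$. Since $\bar X$ has finite variance and finite differential entropy, $h(\bar X+\sqrt tZ)\to h(\bar X)$ as $t\to0$ \cite{lz}.

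\paragraph{Part (c)}
The case $\Sigma=0$ is trivial, so scale to $\Sigma=I$. Note that $q=q(r)<1$. By \eqref{eq:V}, we must show that $nV\to d/(1-q)$.

Put $S=\sqrt n\bar X$. By the central limit theorem and equality of second moments, $S$ can be coupled with $Z\sim\mathcal N(0,I_d)$ so that $\|S-Z\|_2\to0$. With extra randomness in the seed, a quantizer of $X^n$ is then a quantizer of $Z$, and conversely. For balanced $\psi$ with $\E|M|\le r$,
\[
d=\E\langle\sqrt n\psi,S\rangle\le\sqrt n\,\|\psi\|_2\,\|\E[S|M,U]\|_2\le\sqrt n\,\|\psi\|_2\big(\sqrt{d(1-q)}+o(1)\big).
\]
This is the lower bound.

For the upper bound, take a quantizer of $Z$ with expected length at most $r$, a centroid decoder, and distortion $dq'$, where $q'<1$ is close to $q$. Conjugate it by a uniformly random orthogonal matrix, and divide its output by $1-q'$. The resulting output $\varphi$ satisfies
\[
\E\varphi=0,\qquad\E[\varphi Z^{\sf T}]=I,\qquad\E\|\varphi\|^2=d/(1-q').
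\]
We claim that $z_n=\Pi(\varphi/\sqrt n)$ tends to $\id$ in mean square.

Choose a smooth, compactly supported $\kappa$ with $\|\kappa(Z)-\E[\varphi|Z]\|_2\le\eta$. For centered $\chi$ and $s$, the identity $\E\langle s(X),\Pi\chi(X)\rangle=\E\langle\sum_is(X_i),\chi\rangle$ shows that $\|\Pi\chi(X)\|_2\le\sqrt n\|\chi\|_2$. Since $\kappa$ is Lipschitz, $z_n$ is within $\eta+o(1)$ of the map
\[
x\mapsto\sqrt n\,\big(\E[\kappa(S)\mid X_1=x]-\E\kappa(S)\big).
\]
This map is $\mathcal O(1+\|x\|)$ uniformly in $n$. By the mean value formula and the central limit theorem, it converges pointwise to $\E[\nabla\kappa(Z)]x$, and hence also in mean square. Gaussian integration by parts gives $\E\nabla\kappa(Z)=\E[\kappa(Z)Z^{\sf T}]$. By Bessel's inequality, this matrix is within $\eta$ of $I$ in Frobenius norm. As $\eta$ is arbitrary, the claim follows.

Let $w=\frac1n\sum_i(X_i-z_n(X_i))$ and $\tau=\|w\|_2=o(n^{-1/2})$. Put $\psi=\varphi/\sqrt n+\Q_{\varepsilon r,\tau}(w)$, omitting the second term if $\tau=0$. Then $\Pi\psi=\id$, the expected length is at most $(1+\varepsilon)r$, and $n\E\|\psi\|^2\to d/(1-q')$. Thinning gives $\limsup nV\le(1+\varepsilon)d/(1-q')$. Let $\varepsilon\to0$ and $q'\to q$. \qed

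\section{Proof of Theorem 3}\label{sec:p3}
The proof of Lemma~\ref{lem:lower} applies with $J_k$ defined over quantizers that have at most $2^b$ codewords for each seed. The thinning step is then unnecessary. We take zero scores for all clients except $k$, and write $X=X^{(k)}$.

Let $F(y)=\Pr(\|X\|\ge y)$ and $a_l(x)=\min\{l,F(\|x\|)^{-1/2}\}$. Let $s_l$ be the map $x\mapsto a_l(x)x/\|x\|$, with value $0$ at the origin, minus its mean. Since $\Pr(F(\|X\|)\le t)\le t$, every event $\mathcal C$ satisfies
\[
\E[a_l(X_i)1_{\mathcal C}]\le\int_0^{\Pr(\mathcal C)}t^{-1/2}\,\mathrm dt=2\sqrt{\Pr(\mathcal C)}.
\]
Before centering, each cell therefore contributes at most $4n^2L$ to $J_k$. Centering can only reduce the total, so $J_k(s_l)\le4n^2L\,2^b$ for all $l$.

On the other hand, monotone convergence gives
\[
\lim_{l\to\infty}\E\langle s_l(X),X\rangle=\int_0^\infty\E\big[F(\|X\|)^{-1/2}1_{\{\|X\|>x\}}\big]\,\mathrm dx\ge\int_0^\infty\Pr(\|X\|>x)^{1/2}\,\mathrm dx=\infty .
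\]
The lower bound of Lemma~\ref{lem:lower} is thus unbounded in $l$. \qed

\end{document}
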